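\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\Q{\mathcal{Q}}
\def\eps{\varepsilon}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\IW}{\mathrm{IW}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\law}{\overset{\mathcal L}{\rightarrow}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Sharp Conditions for Posterior Convergence and Calibrated Forecasts from Batches of Multinomial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
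Election results are released in batches, and the final count has to be forecast from the early ones. Deb, Roy and Das fit a hierarchical normal model to arcsine-transformed batch proportions. They prove that the posterior means are consistent, treating the transformed counts as exactly normal. We study the same posterior under the multinomial model that generates the counts. First, we find necessary and sufficient conditions for consistency, and give risk bounds for arbitrary batch sizes. We then prove a Bernstein--von Mises theorem and compute the errors of the posterior means, including their leading constants. With $K$ batches of size $n$ there are three thresholds. Unless an explicit constant vanishes, credible intervals for the mean, the variance and the vote share are asymptotically correct if and only if $K=o(n)$, $K=o(n^2)$ and $K=o(n^3)$, respectively. Forecasts obey the third threshold when all batches are equal, and the first when counted and uncounted batches differ in size by a constant factor. A shift of the posterior draws removes the thresholds for shares and forecasts, and the resulting share estimate is locally asymptotically minimax.
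\end{abstract}

{\it Keywords: Arcsine transformation, Bernstein--von Mises theorem, Election data, Hierarchical priors, Posterior convergence.}

\section{Introduction}\label{sec:intro}

While votes are being counted, a forecaster sees a few rounds of results and must say how the remaining rounds are likely to go. The rounds come from different places, so they vary more than a single multinomial law allows. \cite{deb} account for this by perturbing the cell probabilities at random in each round. They apply a variance stabilizing transformation, model the transformed proportions as normal vectors, and put hierarchical priors on the mean $\mu$ and the dispersion matrix $\Sigma$.

Their main theorem says that the posterior means of $\mu$ and $\Sigma$ converge in probability to the true values as the number $K$ of rounds grows. It gives no rate and does not concern posterior probabilities, on which a call is based. Moreover, its proof takes the transformed proportions to be exactly normal. For counts this is an approximation, and the errors of the approximation add up over the rounds. In this paper we determine when they matter.

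\subsection{Motivating example}\label{subsec:example}

Consider three candidates with support $2/5$, $1/5$ and $2/5$, and no perturbation at all. Every round contains $n$ votes, $K$ rounds have been counted, and $K$ remain. As $n\to\infty$, each transformed round is asymptotically normal. If also $K\to\infty$, both posterior means are consistent. Nevertheless, when $K/n^3\to\infty$, the predictive probability that the third candidate wins tends to one, although that candidate wins only half of the time. When $K/n^3\to0$ the forecast is calibrated. This is so even in the range $n\ll K\ll n^3$, where the coverage of the credible intervals for $\mu$ tends to zero. These claims are verified in Section~\ref{sec:scenarios}. Consistency alone cannot distinguish these situations.

\subsection{Related literature and our contribution}

Asymptotic normality of posteriors for covariance matrices is well understood, also in growing dimension; see \cite{gao}, \cite{silin} and \cite{sarkar}. For misspecified likelihoods, \cite{kleijn} and \cite{koers} prove Bernstein--von Mises theorems around a pseudo-true parameter. In the hierarchical models of the latter paper, the normal surrogate has the correct mean and covariance, so this parameter is the true one. Here both moments are misspecified, by amounts that depend on the batch sizes.

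The first-order bias of the arcsine transformation is also known. It goes back to \cite{anscombe}, and \cite{brown} choose the transformation so as to cancel it for binomial data. The closest work to ours in this respect is \cite{bak}. They study this bias for overdispersed binomial data, show by simulation that it ruins coverage when many studies are pooled, and propose a correction. Correcting a back-transformed mean by means of the variance is an idea of \cite{neyman}. The scales $K\asymp n$ and $K\asymp n^3$ have a counterpart in panel data: \cite{hahn} find a bias at the first, and prove that an analytic correction works below the second.

We replace the theorem of \cite{deb} by results for the actual counts. Theorem~\ref{thm:cons} characterizes consistency. It shows in particular that their assumption on the perturbations does not suffice for $\Sigma$ once exact normality is dropped. Theorem~\ref{thm:bvm} gives the limiting posterior and the errors of the posterior means, with no restriction on how $K$ and the large batch sizes are related. The three thresholds follow from it. Theorem~\ref{thm:pred} treats forecasts. The normal shape of the posterior and the first-order bias are to be expected from the work cited above. To our knowledge, the characterization of consistency, the second-order expansions and the resulting necessary and sufficient conditions are new.

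\subsection{Organization}

Section~\ref{sec:methods} sets up the model and states the results. Section~\ref{sec:scenarios} evaluates them in some election scenarios, and Section~\ref{sec:conclusion} concludes. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Preliminaries}

The number $C\geqslant2$ of categories is fixed, and vectors record the first $d=C-1$ of them. The vector $p$ of underlying probabilities is a fixed point of $\mathcal P=\{p\in(0,1)^d:\sum_cp_c<1\}$. Batch $j$ has $n_j$ trials and count vector $X_j$. We write $\hat p_j=X_j/n_j$, $Y_K=\sum_{j\leqslant K}X_j$, $w_j=n_j+1/2$, and
\[
N=\sum_{j=1}^Kn_j,\qquad W=\sum_{j=1}^Kw_j,\qquad H=\sum_{j=1}^K\frac1{n_j},\qquad G=H-\frac{K^2}{N}.
\]
By the Cauchy--Schwarz inequality $0\leqslant G\leqslant H$, and $G=0$ exactly when the sizes are equal.

Norms are Euclidean for vectors and spectral for matrices. Constants hidden in $\lesssim$ and $O(\cdot)$ may depend on the model and the prior, but never on $K$, the batch sizes or the data. The standard normal distribution function is $\Phi$. We write $\mathcal M(\Sigma)$ for the centred normal law on symmetric matrices that has the same covariances as $\xi\xi^T$, where $\xi\sim\N_d(0,\Sigma)$. Thus $\mathcal M(I)$ has density proportional to $\exp(-\tr\Delta^2/4)$.

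\subsection{Model framework}

The pairs $(\eps_j,X_j)$ are independent, and
\begin{equation}\label{eq:model}
X_j\mid\eps_j\sim\mathrm{Multinomial}(n_j,\,p+\eps_j).
\end{equation}

\begin{assumption}\label{as:1}
For each $n$ there is a nonempty set $\Q_n$ of mean-zero laws under which $p+\eps$ lies in the closure of $\mathcal P$, and the law of $\eps_j$ belongs to $\Q_{n_j}$. As $n\to\infty$, $\sqrt n\,\eps\law\N_d(0,\Xi_\eps)$ for a positive semidefinite matrix $\Xi_\eps$.
\end{assumption}

Here and below, a limit as $n\to\infty$ is required along every choice of one law from each $\Q_n$, and so it is uniform over $\Q_n$. \cite{deb} assume more, namely uniform convergence of the densities. A \emph{design} specifies, for each $K$, the sizes and perturbation laws of the $K$ batches. These may change with $K$. It is a \emph{large-batch design} if $\min_jn_j\to\infty$ as $K\to\infty$.

For a fixed $a>0$ (\cite{deb} use $a=3/8$), the transformed data are the vectors $L_j$ with coordinates
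\[
L_{cj}=\sin^{-1}\frac{2\hat p_{cj}-1}{1+2a/n_j}.
\]
Put $\Xi_p=\diag(p)-pp^T$, $\Xi=\Xi_p+\Xi_\eps$ and $D=\diag\{(p_c(1-p_c))^{-1/2}\}$. The true parameters are
\[
\mu_{0c}=\sin^{-1}(2p_c-1),\qquad \Sigma_0=D\,\Xi D .
\]
We also use $t_c=\tan\mu_{0c}$, $\Omega=D\,\Xi_\eps D$, $\omega_c=\Omega_{cc}$ and $\sigma_c=(\Sigma_0)_{cc}=1+\omega_c$. Note that $D_{cc}=2/\cos\mu_{0c}$.

Consistency for $\Sigma$ will turn out to be equivalent to the variance condition
\begin{equation}\label{eq:V}
n\,\cov(\eps)\to\Xi_\eps\qquad\text{as }n\to\infty .
\end{equation}
The exact error terms require a stronger form of it.

\begin{assumption}\label{as:2}
Assumption~\ref{as:1} holds, and $\eta=\sqrt n\,D\eps$ satisfies $\E\norm\eta^5\lesssim1$. The limits $\Gamma=\lim n(\cov(\eta)-\Omega)$ and $\kappa_{ck}=\lim\sqrt n\,\E(\eta_c^2\eta_k)$, $1\leqslant c,k\leqslant d$, exist and are finite.
\end{assumption}

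This covers $\eps=0$, the law $\N_d(0,\Xi_\eps/n)$ conditioned on a small fixed ball around $0$, and Dirichlet cell probabilities with concentration proportional to $n$. In the first two cases $\Gamma=0$ and $\kappa=0$. Define vectors $b,\beta,\tilde\beta$ by
\begin{equation}\label{eq:constants}
b_c=\frac{t_c(\sigma_c-4a)}2,\qquad
\beta_c=\frac{\kappa_{cc}+t_c(1+3\omega_c^2)}6,\qquad
\tilde\beta_c=\frac{(\sigma_c+1-4a)\,b_c}2 .
\end{equation}
The next result concerns one batch, so we drop the index $j$. Put
\[
h=n^{-1/2},\qquad U=\sqrt n\,D(\hat p-p),\qquad x=L-\mu_0,\qquad Z=\sqrt n\,x .
\]

\begin{proposition}\label{prop:batch}
\begin{itemize}
\item[(a)] For every $n$ and every outcome, $\norm Z\lesssim1+\norm U$ and $\norm{Z-U}\lesssim h(1+\norm U^2)$.
\item[(b)] Under Assumption~\ref{as:1}, $\E U=0$ and $\cov(U)=D\{\Xi_p+(n-1)\cov(\eps)\}D$. Both $U$ and $Z$ converge in law to $\N_d(0,\Sigma_0)$.
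\item[(c)] Under Assumption~\ref{as:2}, $\E\norm U^5\lesssim1$, and the limits $\gamma_{ck}=\lim\sqrt n\,\E(U_c^2U_k)$ exist, with $\gamma_{cc}=\kappa_{cc}-2t_c(1+3\omega_c)$. Moreover,
\[
n\,\E x\to b,\qquad n\{w\,\cov(x)-\Sigma_0\}\to B,\qquad n^2\,\E x_c^3\to6\beta_c+3\sigma_cb_c,\qquad n^2\,\E x_c^4\to3\sigma_c^2 .
\]
Here, with $g_c=\frac12(1+3t_c^2)\sigma_c-2a(1+t_c^2)$,
\begin{equation}\label{eq:B}
B_{ck}=\Gamma_{ck}-\Omega_{ck}+\tfrac12(t_c\gamma_{ck}+t_k\gamma_{kc})+\tfrac12t_ct_k(\Sigma_0)_{ck}^2+(\tfrac12+g_c+g_k)(\Sigma_0)_{ck}.
\end{equation}
\end{itemize}
\end{proposition}

\subsection{Bayesian estimation and main results}

The posterior $\Pi_K$ of \cite{deb} is computed from the working model
\begin{equation}\label{eq:working}
L_j\mid\mu,\Sigma\overset{\rm ind}\sim\N_d(\mu,\Sigma/w_j),\quad
\mu\mid\Sigma_p\sim\N_d(\alpha,\Sigma_p),\quad
\Sigma\sim\IW(\Psi,\nu),\quad \Sigma_p\sim\IW(\Psi_p,\nu_p).
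\end{equation}
Here $\IW$ is the inverse Wishart law, $\Psi$ and $\Psi_p$ are positive definite, $\nu,\nu_p>d-1$, and $\Sigma$ is a priori independent of $(\mu,\Sigma_p)$. We write $\E_\Pi$ for posterior expectation and mark posterior means by the subscript $PM$. The symbols $\E$, $o_P$ and $O_P$ refer to the true model \eqref{eq:model}.

We first describe the posterior for a fixed data set, by comparing it with a conjugate one. A comparison of this kind is also used by \cite{silin}. Let $m=K+\nu$ and
\begin{gather*}
\bar L=\frac1W\sum_jw_jL_j,\qquad S=\sum_jw_j(L_j-\bar L)(L_j-\bar L)^T,\qquad T=\frac{\Psi+S}m,\qquad\rho^2=\frac{\norm T}W,\\
z=\sqrt W\,T^{-1/2}(\mu-\bar L),\qquad \tilde\Sigma=T^{-1/2}\Sigma T^{-1/2},\qquad\Delta=\sqrt m\,(\tilde\Sigma-I).
\end{gather*}

\begin{lemma}\label{lem:post}
There are $K_0$ and a sequence $\delta_K\to0$, depending only on $d$ and the prior, such that the following holds for $K\geqslant K_0$ and any $L_1,\dots,L_K\in\R^d$ with $\rho\leqslant1$. The posterior law of $(z,\Delta)$ is within total variation distance $\delta_K+O(\rho)$ of $\N_d(0,I)\otimes\mathcal M(I)$, and
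\[
\E_\Pi(\norm z^2+\norm\Delta^2)\lesssim1,\qquad\norm{\mu_{PM}-\bar L}\lesssim\rho^2,\qquad\norm{\Sigma_{PM}-T}\lesssim\norm T/K .
\]
For transformed counts we always have $\rho^2\lesssim1/K$, and $\rho\leqslant1$ when $K\geqslant K_0$.
\end{lemma}

\begin{proof}
Integrating out $\Sigma_p$ gives $\mu$ the prior density $\varpi(\mu)\propto(1+\norm{\Psi_p^{-1/2}(\mu-\alpha)}^2)^{-(\nu_p+1)/2}$. The posterior density of $(z,\Delta)$ is therefore proportional to
\begin{equation}\label{eq:density}
f(z)\,|\tilde\Sigma|^{-(m+d+1)/2}\exp\Big\{-\frac m2\tr(\tilde\Sigma^{-1}-I)-\frac12z^T\tilde\Sigma^{-1}z\Big\},\qquad f(z)=\frac{\varpi(\mu)}{\varpi(\bar L)}.
\end{equation}
Let $P_m$, with expectation $\E_m$, be the law obtained when $f$ is replaced by $1$. It does not depend on the data: under it, $\tilde\Sigma\sim\IW(mI,m-1)$ and $z\mid\tilde\Sigma\sim\N_d(0,\tilde\Sigma)$. For a unit vector $u$, $u^T\tilde\Sigma u$ is distributed as $m/\chi^2_{m-d}$. By polarization, each fixed moment of $\norm\Delta$, and hence of $\norm z$, is bounded for large $m$. Without the factor $f$, expression \eqref{eq:density} converges uniformly on compact sets to $\exp(-\tr\Delta^2/4-\norm z^2/2)$. Together with tightness, this shows that $P_m\to\N_d(0,I)\otimes\mathcal M(I)$ in total variation. Let $\delta_K$ be the distance.

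Since $(1+\norm{u+v}^2)^{1/2}\leqslant(1+\norm u^2)^{1/2}(1+\norm v)$, both $f(z)$ and $1/f(z)$ are at most $(1+\norm{\Psi_p^{-1/2}}\rho\norm z)^{\nu_p+1}$. Hence $\E_mf\gtrsim1$ and $|f(z)-1|\lesssim\rho(1+\norm z)^{\nu_p+1}$. The posterior has density $f/\E_mf$ with respect to $P_m$. Thus every function $F$ of $(z,\Delta)$ with at most quadratic growth satisfies
\[
|\E_\Pi F-\E_mF|\lesssim\rho\,\E_m\{|F|(1+\norm z)^{\nu_p+1}\}.
\]
This gives the total variation bound and the moment bound. As $\E_mz=0$, it also gives $\norm{\E_\Pi z}\lesssim\rho$, and so the bound on $\mu_{PM}$. Given $z$, the posterior of $\tilde\Sigma$ is $\IW(mI+zz^T,m)$. Therefore $\E_\Pi\tilde\Sigma=(mI+\E_\Pi zz^T)/(m-d-1)=I+O(1/K)$. Finally, transformed counts lie in $[-\pi/2,\pi/2]^d$, so that $\norm S\lesssim W$. The last claim follows after enlarging $K_0$.
\end{proof}

\begin{remark}
If the $L_j$ were exactly $\N_d(\mu_0,\Sigma_0/w_j)$, then $\bar L\sim\N_d(\mu_0,\Sigma_0/W)$, and $S$ would be Wishart with scale $\Sigma_0$ and $K-1$ degrees of freedom. Lemma~\ref{lem:post} then gives the theorem of \cite{deb}, with the rates $N^{-1/2}$ and $K^{-1/2}$.
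\end{remark}

For the counts themselves we have the following characterization.

\begin{theorem}\label{thm:cons}
Let the data follow \eqref{eq:model}, and let Assumption~\ref{as:1} hold.
\begin{itemize}
\item[(a)] If $N/K\to\infty$ as $K\to\infty$, then $\E\,\E_\Pi\norm{\mu-\mu_0}^2\to0$, and so $\mu_{PM}$ is consistent. If $N/K\not\to\infty$, there is a nonempty open set of $p$ for which $\mu_{PM}$ is inconsistent, whatever the perturbation laws.
\item[(b)] We have $\Sigma_{PM}\to\Sigma_0$ in probability for every design with $H/K\to0$ if and only if \eqref{eq:V} holds. If \eqref{eq:V} fails, consistency fails along a single sequence of batches with $n_j\uparrow\infty$. This can happen even when the density of $\sqrt n\,\eps$ converges uniformly to a normal density.
\item[(c)] For all $K\geqslant K_0$ and all batch sizes,
\[
\E\,\E_\Pi\norm{\mu-\mu_0}^2\lesssim\frac1N+\frac{K^2}{N^2},\qquad
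\E\,\E_\Pi\norm{\Sigma-\Sigma_0}\lesssim\frac1{\sqrt K}+\frac HK ,
\]
the first bound provided that $n\,\E\norm\eps^2\lesssim1$, and the second under Assumption~\ref{as:2}.
\end{itemize}
\end{theorem}

The quantity of most interest is the vote share. Since $2X_{cj}-n_j=(n_j+2a)\sin L_{cj}$, the expected share under the working model is $\theta=\theta(\mu,\Sigma)$, where
\begin{equation}\label{eq:theta}
\theta_c=\frac12+\frac12\Lambda(\Sigma_{cc})\sin\mu_c,\qquad\Lambda(s)=\frac1N\sum_j(n_j+2a)\,e^{-s/(2w_j)} .
\end{equation}
Our main theorem identifies the terms behind the bounds in Theorem~\ref{thm:cons}(c). It also shows that the bias of order $K/N$ cancels in $\theta$. Put
\[
\zeta_K=\sqrt N\,D\Big(\frac{Y_K}N-p\Big),\qquad\Upsilon_K=\frac1{\sqrt K}\sum_jw_j\{x_jx_j^T-\E(x_jx_j^T)\}.
\]

\begin{theorem}\label{thm:bvm}
Consider any large-batch design.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:1} and \eqref{eq:V}, $\zeta_K\law\N_d(0,\Sigma_0)$. In probability, the posterior law of
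\[
\big(\sqrt N(\mu-\mu_{PM}),\ \sqrt K(\Sigma-\Sigma_{PM})\big)
\]
converges in total variation to $\N_d(0,\Sigma_0)\otimes\mathcal M(\Sigma_0)$, and that of $\sqrt N(\theta-\theta_{PM})$ converges weakly to $\N_d(0,\Xi)$.
\item[(b)] Under Assumption~\ref{as:2}, also $\Upsilon_K\law\mathcal M(\Sigma_0)$, and
\begin{align}
\sqrt N(\mu_{PM}-\mu_0)&=\zeta_K+\frac{Kb}{\sqrt N}+o_P\Big(1+\frac K{\sqrt N}\Big),\label{eq:mu}\\
\sqrt K(\Sigma_{PM}-\Sigma_0)&=\Upsilon_K+\frac{HB+G\,bb^T}{\sqrt K}+o_P\Big(1+\frac H{\sqrt K}\Big),\label{eq:Sigma}\\
\sqrt N\,D(\theta_{PM}-p)&=\zeta_K+\frac{H\beta+G\tilde\beta}{\sqrt N}+o_P\Big(1+\frac H{\sqrt N}\Big).\label{eq:share}
\end{align}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:three}
Let Assumption~\ref{as:2} hold, let all batches have size $n$, and let $K,n\to\infty$. Choose a row of the table below in which the constant $b_c$, $B_{cc}$ or $\beta_c$ is nonzero.
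\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|cccc|}\hline
Parameter&Target&Shift $\lambda$&Condition\\\hline
$\mu_c$&$\mu_{0c}$&$b_c\,\sigma_c^{-1/2}\sqrt{K/n}$&$K=o(n)$\\
$\Sigma_{cc}$&$\sigma_c$&$B_{cc}\,(\sqrt2\,\sigma_c)^{-1}\sqrt{K/n^2}$&$K=o(n^2)$\\
$\theta_c$&$p_c$&$\beta_c\,\sigma_c^{-1/2}\sqrt{K/n^3}$&$K=o(n^3)$\\\hline
\end{tabular}
\end{center}
For fixed $q>0$, the equal-tailed credible interval of level $2\Phi(q)-1$ covers its target with probability $\Phi(q-\lambda)-\Phi(-q-\lambda)+o(1)$. The coverage tends to the nominal level if and only if the stated condition holds, and it tends to zero if $|\lambda|\to\infty$.
\end{corollary}

\begin{proof}
The three asymptotic standard deviations are $\sqrt{\sigma_c/N}$, $\sigma_c\sqrt{2/K}$ and $\sqrt{\Xi_{cc}/N}$. By Theorem~\ref{thm:bvm}(a), the endpoints lie $q+o_P(1)$ standard deviations on either side of the posterior mean. By part (b), with $H=K/n$ and $G=0$, the standardized error of that mean is an asymptotically standard normal variable plus $\lambda+o_P(1+|\lambda|)$. The formula follows by passing to subsequences along which $\lambda$ converges in $[-\infty,\infty]$. Its main term is strictly decreasing in $|\lambda|$.
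\end{proof}

The threshold for shares can be removed. Replace each posterior draw $\theta$ by
\begin{equation}\label{eq:shift}
\theta-\theta_{PM}+Y_K/N .
\end{equation}
By Theorem~\ref{thm:bvm}(a), the resulting intervals for any nonzero linear function $u^Tp$ are asymptotically correct in \emph{every} large-batch design, under Assumption~\ref{as:1} and \eqref{eq:V} alone. The new posterior mean is $Y_K/N$, and $N\,\E(u^TY_K/N-u^Tp)^2\to u^T\Xi u$ by Proposition~\ref{prop:batch}(b). No method improves on this constant, even one that knows the perturbation laws.

\begin{proposition}\label{prop:lower}
Fix $p_0\in\mathcal P$ and a positive definite $\Xi_\eps$. There are perturbation laws, not depending on $p$ and satisfying Assumption~\ref{as:2} for all $p$ near $p_0$, such that for every large-batch design, every $u\in\R^d$ and all estimators $\hat\psi_K$,
\[
\lim_{r\downarrow0}\ \liminf_{K\to\infty}\ \sup_{\norm{p-p_0}\leqslant r}N\,\E_p(\hat\psi_K-u^Tp)^2\geqslant u^T(\Xi_{p_0}+\Xi_\eps)u .
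\]
\end{proposition}

\subsection{Prediction}

Suppose that $K^+$ further batches from \eqref{eq:model}, of known sizes, remain to be counted. A superscript $+$ marks a quantity defined from these batches, as in $N^+$, $H^+$ and $\theta^+$. Let $P^+$ be the vector of vote shares in them. The final count is $Y_K+N^+P^+$, so it is enough to forecast $P^+$.

We use the joint posterior predictive law of the remaining batches. Draw $(\mu,\Sigma)$ from $\Pi_K$, draw $L_l^*\sim\N_d(\mu,\Sigma/w_l^+)$ independently for $l\leqslant K^+$, and set
\[
P_c^*=\frac12+\frac1{2N^+}\sum_l(n_l^++2a)\sin L^*_{cl}.
\]
Let $\bar P$ be the predictive mean of $P^*$, and put $M=NN^+/(N+N^+)$. We call the forecast \emph{calibrated} if, for every $u\neq0$, the predictive distribution function of $u^TP^*$ evaluated at $u^TP^+$ is asymptotically uniform on $[0,1]$.

\begin{theorem}\label{thm:pred}
Let $K\to\infty$ and $1\leqslant K^+=O(K)$, and let the smallest of all $K+K^+$ batch sizes tend to infinity.
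\begin{itemize}
\item[(a)] Under Assumption~\ref{as:1} and \eqref{eq:V}, the predictive law of $\sqrt M(P^*-\bar P)$ converges weakly to $\N_d(0,\Xi)$, in probability. The shifted forecast $P^*-\bar P+Y_K/N$ is calibrated.
\item[(b)] Let Assumption~\ref{as:2} hold with $\beta\ne0$, and let all batches have size $n$. Then $P^*$ is calibrated if and only if $K^+=o(n^3)$.
\item[(c)] Let Assumption~\ref{as:2} hold with $b\ne0$. Let the counted batches have size $n$ and the others size $n^+$, where $n^+/n\to\ell\in(0,\infty)\setminus\{1\}$. Then $P^*$ is calibrated if and only if $K^+=o(n)$.
\end{itemize}
\end{theorem}

\section{Application to some election scenarios}\label{sec:scenarios}

Take $a=3/8$, and let the perturbations be zero or symmetrically truncated normal. Then \eqref{eq:constants} and \eqref{eq:B} reduce to
\[
b_c=\frac{t_c(2\omega_c-1)}4,\qquad B_{cc}=\omega_c^2+\frac{t_c^2\,\omega_c(7\omega_c-1)}2,\qquad\beta_c=\frac{t_c(1+3\omega_c^2)}6 .
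\]
At $\omega_c=0$ we get $B_{cc}=0$, which is the property for which \cite{anscombe} chose $3/8$. All three constants are nonzero if $p_c\ne1/2$ and $\omega_c>1/2$. Since $\beta$ does not involve $a$, no choice of this constant removes the third threshold.

In the example of Section~\ref{subsec:example}, $(D^{-1}\beta)_c=(2p_c-1)/12$, so $D^{-1}\beta=(-1/60,-1/20)^T$. The lead of the first candidate over the third in a share vector $P$ is $2P_1+P_2-1$. By Theorem~\ref{thm:pred}(a) and \eqref{eq:equal} below, the predictive law of the final lead is centred at $-(1+o_P(1))/(24n^2)+O_P(N^{-1/2})$ and has spread of order $N^{-1/2}$. If $K/n^3\to\infty$, then $N^{-1/2}=o(n^{-2})$, so the predictive probability that the third candidate wins tends to one. The true probability tends to $1/2$, by the central limit theorem. The other claims in the example follow from Theorem~\ref{thm:cons}, Theorem~\ref{thm:pred}(b) and Corollary~\ref{cor:three}.

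For a sense of scale, an average constituency in the Bihar data of \cite{deb} has $172{,}480$ votes in about $32$ rounds. Take equal rounds and the illustrative values $p_c=0.2$ and $\omega_c=3$. All three shifts in Corollary~\ref{cor:three} are then below $0.04$ in absolute value. With the same total in $1000$ batches they become about $-1.13$, $0.84$ and $-0.02$. The coverage formula then gives about $80\%$ for a $95\%$ interval for $\mu_c$, while the interval for the share is practically unaffected. These figures are evaluations of the limit formulas and do not come from simulation.

\section{Conclusions}\label{sec:conclusion}

For multinomial counts, consistency of the posterior means is governed by the batch sizes and by the variance condition \eqref{eq:V}. Correct posterior probabilities also need the number of batches to stay below a threshold that depends on the target. For shares and forecasts, centring the draws at the observed share removes this requirement.

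We have kept $C$ and $p$ fixed, and the perturbations are of order $n^{-1/2}$. Theorem~\ref{thm:pred} concerns a forecast made at a prescribed round. Larger perturbations, and the error probability of a rule that examines the forecast after every round, are not covered.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
(a) Fix a coordinate and omit its index. As $2\hat p-1=\sin\mu_0+hU\cos\mu_0$, we have
\[
\sin L=\sin\mu_0+y\cos\mu_0,\qquad y=\frac{hU-2ath^2}{1+2ah^2}=hU-2ath^2-2ah^3U+O(h^4),
\]
where we used $h|U|\lesssim1$. Taylor's formula gives $x=y+ty^2/2+(1+3t^2)y^3/6+O(y^4)$. The remainder bound holds for all outcomes, because $\sin^{-1}$ is bounded on $[-1,1]$ and smooth near $\sin\mu_0$. Substituting for $y$,
\begin{equation}\label{eq:Z}
Z=U+ht\Big(\frac{U^2}2-2a\Big)+h^2\Big\{\frac{1+3t^2}6U^3-2a(1+t^2)U\Big\}+O\big(h^3(1+U^4)\big).
\end{equation}
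Using $h|U|\lesssim1$ again gives (a).

(b) Write $U=\eta+V$, where $\eta=\sqrt nD\eps$ and $V=\sqrt nD(\hat p-p-\eps)$. Given $\eps$, the vector $V$ is a normalized sum of $n$ bounded, centred, independent and identically distributed vectors with covariance $D\,\Xi_{p+\eps}D$. The moment formulas follow from $\E\,\Xi_{p+\eps}=\Xi_p-\cov(\eps)$. Since $\eps\to0$ in probability, the conditional characteristic function of $V$ converges in probability to that of $\N_d(0,D\,\Xi_pD)$. Hence $U\law\N_d(0,\Sigma_0)$, and the same holds for $Z$ by (a). (Under their assumption, part (b) is due to \citealp{deb}.)

(c) By Hoeffding's inequality $V$ has bounded moments of every order, so $\E\norm U^5\lesssim1$. Hence the moments of $U$ and $Z$ up to order four converge to those of $\N_d(0,\Sigma_0)$. This gives the limit of $n^2\E x_c^4$.

Expand $\E(U_c^2U_k)$ using $U=\eta+V$. The term without $V$ is $h\kappa_{ck}+o(h)$, and the terms linear in $V$ vanish. Conditional second moments of $V$ are fixed quadratic polynomials in $h\eta$. Their constant terms contribute nothing, because $\E\eta=0$. Conditional third moments of $V$ are $h$ times fixed polynomials in $\eps$. It follows that $\gamma_{ck}$ exists. In particular,
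\[
\E(V_c^2\mid\eps)=1-2t_ch\eta_c-h^2\eta_c^2,\qquad \E V_c^3=-2t_ch+o(h),
\]
which gives $\gamma_{cc}=\kappa_{cc}-6t_c\omega_c-2t_c$.

We now take moments in \eqref{eq:Z}. Powers of $U$ above the fifth are reduced by means of $h\norm U\lesssim1$. First, $\E Z=hb+o(h)$. Second,
\[
\E Z_c^3=h\{\gamma_{cc}+3t_c(\tfrac32\sigma_c^2-2a\sigma_c)\}+o(h)=h(6\beta_c+3\sigma_cb_c)+o(h),
\]
because $\gamma_{cc}+3t_c\sigma_c^2=6\beta_c$. Third, $\cov(U)=\Sigma_0+h^2(\Gamma-\Omega)+o(h^2)$ by (b), while $\cov(U_c^2,U_k^2)\to2(\Sigma_0)_{ck}^2$ and $\cov(U_c^3,U_k)\to3\sigma_c(\Sigma_0)_{ck}$. Collecting terms gives $\cov(Z)=\Sigma_0+h^2(B-\Sigma_0/2)+o(h^2)$. As $w\,\cov(x)=(1+h^2/2)\cov(Z)$, the proof is complete.
\end{proof}

From now on, $\bar x=\bar L-\mu_0$. We shall use the identity
\begin{equation}\label{eq:S}
S=\sum_jw_jx_jx_j^T-W\bar x\bar x^T .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
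(a) The vector $x$ is bounded and tends to $0$ in probability, so $\tau(n)=\sup_{\Q_n}\E\norm x^2\to0$. By convexity, for every $n_0$,
\[
\E\norm{\bar x}^2\leqslant\frac1W\sum_jw_j\tau(n_j)\lesssim\sup_{n>n_0}\tau(n)+(n_0+1)\frac KN .
\]
Also $\E_\Pi\norm{\mu-\bar L}^2\lesssim\rho^2\lesssim1/K$ by Lemma~\ref{lem:post}. This proves the first claim.

Conversely, suppose that $N\leqslant AK$ along a subsequence. At least $K/2$ batches then have $n_j\leqslant2A$, and they carry a fraction at least $1/(2A+2)$ of the weight $W$. For each of them, $L_{1j}\leqslant\sin^{-1}(A/(A+a))<\pi/2$. Hence the first coordinate of $\bar L$ is at most $\pi/2-\delta$ for all outcomes, with $\delta=\delta(A,a)>0$. Since $\mu_{PM}-\bar L=O(1/K)$, consistency fails whenever $\mu_{01}>\pi/2-\delta$.

(c) If $n\E\norm\eps^2\lesssim1$, then Proposition~\ref{prop:batch}(a) and (b) give $\norm{\E x_j}+\E\norm{x_j}^2\lesssim1/n_j$. By independence and \eqref{eq:S},
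\begin{equation}\label{eq:xbar}
\E\norm{\bar x}^2\lesssim\frac1N+\frac{K^2}{N^2},\qquad\E\big(W\norm{\bar x}^2\big)\lesssim1+H,\qquad\E\norm T\lesssim1 .
\end{equation}
The first bound follows, because $\E_\Pi\norm{\mu-\bar L}^2\lesssim\norm T/W$. Under Assumption~\ref{as:2}, the matrix $w_jx_jx_j^T$ has mean $\Sigma_0+O(1/n_j)$ and bounded second moments. So \eqref{eq:S} and \eqref{eq:xbar} give $\E\norm{T-\Sigma_0}\lesssim K^{-1/2}+H/K$. The second bound follows, because $\E_\Pi\norm{\Sigma-T}\lesssim\norm T/\sqrt K$.

(b) Assume \eqref{eq:V}. Then $U$ converges in law together with its second moments, and it is bounded when $n$ is bounded. So $\norm U^2$ is uniformly integrable over all $n$ and all laws in $\Q_n$. By Proposition~\ref{prop:batch}(a), so is $\norm Z^2$, and hence $\E(wxx^T)\to\Sigma_0$. The fraction of batches with $n_j\leqslant n_0$ is at most $n_0H/K\to0$. The weak law for independent, uniformly integrable arrays now gives $K^{-1}\sum_jw_jx_jx_j^T\to\Sigma_0$. By \eqref{eq:S}, \eqref{eq:xbar} and Lemma~\ref{lem:post}, both $T$ and $\Sigma_{PM}$ tend to $\Sigma_0$ in probability.

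For the converse, choose any laws $Q_n\in\Q_n$. Build a sequence of batches in blocks, the $n$th block consisting of batches with size $n$ and law $Q_n$. If the earlier blocks are held fixed and the $n$th is lengthened, then $\Sigma_{PM}\to(w/n)\cov(Z)$ almost surely, by the strong law and Lemma~\ref{lem:post}. Make the block so long that, at its end, the distance to this limit is below $1/n$ with probability at least $1/2$. The resulting design has $n_j\uparrow\infty$, and so $H/K\to0$.

If $\Sigma_{PM}$ is consistent for this design, then $\cov(Z)\to\Sigma_0$ along $(Q_n)$. Let $(U',Z')$ be an independent copy of $(U,Z)$. Then $Z-Z'$ converges to $\N_d(0,2\Sigma_0)$ together with its second moments, so $\norm{Z-Z'}^2$ is uniformly integrable. The identity $2\hat p_c-1=(1+2a/n)\sin L_c$ gives $\norm{U-U'}\lesssim\norm{Z-Z'}$. Hence $2\cov(U)=\cov(U-U')\to2\Sigma_0$. By Proposition~\ref{prop:batch}(b), this is \eqref{eq:V} along $(Q_n)$.

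For the last claim, let $\Xi_\eps$ be positive definite, and let $\mathcal B$ be a ball around $0$ with $p+\mathcal B\subset\mathcal P$. With probability $1-n^{-1/2}$, draw $\eps$ from $\N_d(0,\Xi_\eps/n)$ conditioned on $\mathcal B$. Otherwise draw it uniformly from $\mathcal B$. Then $\E\eps=0$, and the density of $\sqrt n\,\eps$ converges uniformly to that of $\N_d(0,\Xi_\eps)$. But $n\E\norm\eps^2\gtrsim\sqrt n$, so \eqref{eq:V} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
In a large-batch design, $K=o(N)$, $H=o(K)$ and $W/N\to1$. By the preceding proof, $\bar L\to\mu_0$, $T\to\Sigma_0$ and $K^{-1}\sum_jw_jx_jx_j^T\to\Sigma_0$ in probability.

(a) Convergence in law together with second moments implies convergence in quadratic Wasserstein distance \citep[Section 8]{bickel}. We may therefore couple the $U_j$, independently over $j$, with vectors $\xi_j\sim\N_d(0,\Sigma_0)$ such that $\max_j\E\norm{U_j-\xi_j}^2\to0$. The differences are independent and centred, and $\zeta_K=\sum_j\sqrt{n_j/N}\,U_j$. Hence the same maximum bounds $\E\norm{\zeta_K-\sum_j\sqrt{n_j/N}\,\xi_j}^2$, and so $\zeta_K\law\N_d(0,\Sigma_0)$. This argument does not need $K\to\infty$.

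The pair $(\sqrt N(\mu-\mu_{PM}),\sqrt K(\Sigma-\Sigma_{PM}))$ is an affine image of $(z,\Delta)$. By Lemma~\ref{lem:post}, the affine map converges in probability to $(z,\Delta)\mapsto(\Sigma_0^{1/2}z,\Sigma_0^{1/2}\Delta\Sigma_0^{1/2})$, which is invertible. The total variation statement now follows from the same lemma.

The function $\Lambda$ in \eqref{eq:theta} has Lipschitz constant $O(K/N)$ on $[0,\infty)$. Uniformly for bounded $s\geqslant0$,
\begin{equation}\label{eq:Lambda}
\Lambda(s)=1+(2a-s/2)K/N+O(H/N).
\end{equation}
Thus $\Lambda(T_{cc})=1+o_P(1)$ and $\sqrt N\,\E_\Pi|\Lambda(\Sigma_{cc})-\Lambda(T_{cc})|\lesssim\norm T\sqrt{K/N}$. Also, $\sin\mu_c$ differs from its linearization at $\bar L_c$ by at most $\rho^2\norm z^2$. It follows that
\begin{equation}\label{eq:lin}
\sqrt N\{\theta(\mu,\Sigma)-\theta(\bar L,T)\}=D^{-1}\Sigma_0^{1/2}z+R,\qquad\E_\Pi\norm R=o_P(1).
\end{equation}
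Since $\norm{\E_\Pi z}\lesssim\rho$, we obtain $\theta_{PM}=\theta(\bar L,T)+o_P(N^{-1/2})$ and the stated limit for $\theta$.

(b) \emph{The mean.} By Proposition~\ref{prop:batch}, $w_jx_j-\sqrt{n_j}\,U_j$ has mean $b+o(1)$ and norm $O(1+\norm{U_j}^2)$. Its variance is therefore bounded. Summing over $j$,
\begin{equation}\label{eq:Wx}
W\bar x=\sqrt N\,\zeta_K+K\{b+o_P(1)\}.
\end{equation}
Together with Lemma~\ref{lem:post}, this proves \eqref{eq:mu}.

\emph{The dispersion matrix.} The matrices $w_jx_jx_j^T$ have bounded moments of order $5/2$, and their covariances converge uniformly to those of $\mathcal M(\Sigma_0)$. Lyapunov's theorem gives the limit of $\Upsilon_K$. By Proposition~\ref{prop:batch}(c) and \eqref{eq:Wx},
\begin{align*}
\sum_jw_jx_jx_j^T&=K\Sigma_0+H(B+bb^T)+\sqrt K\,\Upsilon_K+o(H),\\
W\bar x\bar x^T&=\{bb^T+o_P(1)\}K^2/N+O_P(1+K/\sqrt N).
\end{align*}
Now $K^2/N\leqslant H$, $K/\sqrt N=o(\sqrt K)$ and $K\Sigma_{PM}=S+O_P(1)$. So \eqref{eq:Sigma} follows from \eqref{eq:S}.

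\emph{The share.} Fix a coordinate and omit its index, so that $S$ and $T$ now denote diagonal entries. Put $r_K=\sqrt N+H$, and write $\doteq$ for equality up to $o_P(r_K)$. From \eqref{eq:Wx},
\begin{equation}\label{eq:small}
\bar x=o_P(1),\qquad K\bar x\doteq bK^2/N=O(r_K),\qquad W\bar x^2=O_P(r_K).
\end{equation}
Since $x_j$ is bounded, each of $x_j$, $x_j^2$, $w_jx_j^3$ and $w_jx_j^4$ is $O(1+Z_j^2)$. Their sums over $j$ thus have variance $O(K)=o(r_K^2)$. Taking the means from Proposition~\ref{prop:batch}(c),
\[
\sum x_j\doteq bH,\qquad\sum x_j^2\doteq\sigma H,\qquad\sum w_jx_j^3\doteq(6\beta+3\sigma b)H,\qquad\sum w_jx_j^4\doteq3\sigma^2H .
\]
In addition, $\E\sum(|x_j|^3+w_j|x_j|^5)\lesssim\sum n_j^{-3/2}=o(H)$.

Let $v_j=L_j-\bar L=x_j-\bar x$. Then $\sum w_jv_j=0$, $\sum w_jv_j^2=S$, and
\begin{align*}
\sum w_jv_j^3&=\sum w_jx_j^3-3\bar x\sum w_jx_j^2+2W\bar x^3,\\
\sum w_jv_j^4&=\sum w_jx_j^4-4\bar x\sum w_jx_j^3+6\bar x^2\sum w_jx_j^2-3W\bar x^4 .
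\end{align*}
Using \eqref{eq:small} and $\sum w_jx_j^2=K(\sigma+o_P(1))$, we get
\begin{equation}\label{eq:sums}
\sum v_j\doteq bG,\qquad\sum v_j^2\doteq\sigma H,\qquad\sum w_jv_j^3\doteq6\beta H+3\sigma bG,\qquad\sum w_jv_j^4\doteq3\sigma^2H .
\end{equation}
Likewise $\sum(|v_j|^3+w_j|v_j|^5)\doteq0$, because $|v_j|\leqslant|x_j|+|\bar x|$. This and $\sum w_j^{-2}=o(H)$ control all the Taylor remainders below.

Put $a_0=2a-1/2$, so that $n_j+2a=w_j+a_0$. The observed total satisfies the exact identity $2Y_K-N=\sum(w_j+a_0)\sin(\bar L+v_j)$. Comparing it with \eqref{eq:theta} gives
\[
2\{N\theta(\bar L,T)-Y_K\}=J_1\sin\bar L-J_2\cos\bar L,
\]
where $J_1=\sum(w_j+a_0)(e^{-T/(2w_j)}-\cos v_j)$ and $J_2=\sum(w_j+a_0)\sin v_j$. Expanding,
\[
J_1\doteq\frac{S-KT}2+\Big(\frac{T^2}8\sum\frac1{w_j}-\frac1{24}\sum w_jv_j^4\Big)+\frac{a_0}2\Big(\sum v_j^2-T\sum\frac1{w_j}\Big)\doteq0 .
\]
Indeed, $S-KT=O_P(1)$ by the definition of $T$, and both brackets are $o_P(r_K)$ by \eqref{eq:sums}. Similarly,
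\[
J_2\doteq a_0\sum v_j-\frac16\sum w_jv_j^3\doteq-\beta H-\Big(\frac\sigma2-a_0\Big)bG=-\beta H-\tilde\beta G .
\]
Since $D_{cc}=2/\cos\mu_{0c}$, we have shown, in vector form, that
\begin{equation}\label{eq:key}
N\,D\{\theta(\bar L,T)-Y_K/N\}=H\beta+G\tilde\beta+o_P(\sqrt N+H).
\end{equation}
As $\theta_{PM}=\theta(\bar L,T)+o_P(N^{-1/2})$, this proves \eqref{eq:share}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We bound the Fisher information by the score projection argument of \cite{blachman}. Let $\chi$ be a smooth even function that equals $1$ near $0$ and is supported in a closed ball $\mathcal B$ with $p_0+\mathcal B\subset\mathcal P$. Give $\eps$ the density $q_n(\eps)\propto\chi(\eps)^2\exp(-n\eps^T\Xi_\eps^{-1}\eps/2)$. The cutoff changes moments by exponentially small amounts, so Assumption~\ref{as:2} holds for $p$ near $p_0$.

Let $u\ne0$. Put $v_1=\Xi_{p_0}u$, $v_2=\Xi_\eps u$ and $\varsigma=u^T(v_1+v_2)$. Consider the submodel $p=p_0+s(v_1+v_2)$ with $|s|\leqslant r$ and $r$ small. In it, $u^Tp=u^Tp_0+s\varsigma$.

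Let $f_n(X;p)$ be the multinomial mass function. One batch has likelihood $\int f_n(X;p+\eps)q_n(\eps)\,d\eps$. Differentiate in $s$, and integrate the term containing $v_2$ by parts. This shows that the score is the conditional expectation, given $X$, of
\[
v_1^T\nabla\log f_n(X;p+\eps)-v_2^T\nabla\log q_n(\eps).
\]
The first term has mean zero given $\eps$, so the two terms are uncorrelated. Their second moments are
\[
n\,v_1^T\E(\Xi_{p+\eps}^{-1})v_1=n\{u^T\Xi_{p_0}u+O(r)+o(1)\}\qquad\text{and}\qquad n\{u^T\Xi_\eps u+o(1)\}.
\]
By Jensen's inequality and independence, the total information satisfies $\mathcal I(s)\leqslant N\{\varsigma+O(r)+o(1)\}$, uniformly in $s$.

The van Trees inequality \citep{gill}, with the prior density $r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$, says that every estimator of $s$ has Bayes quadratic risk at least $1/(\sup_s\mathcal I(s)+\pi^2/r^2)$. Multiply by $N\varsigma^2$, let $K\to\infty$, and then let $r\downarrow0$.
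\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
(a) Given $(\mu,\Sigma)$, the mean of $P^*$ is $\theta^+(\mu,\Sigma)$. Linearize $\sin L^*_{cl}$ at $\mu_c$. The remainders are conditionally independent over $l$, with variances $O(\Sigma_{cc}^2/(w_l^+)^2)$. After centring, their contribution to $\sqrt{N^+}P_c^*$ has conditional standard deviation $O(\Sigma_{cc}\sqrt{K^+/N^+})$, whose posterior mean is $o_P(1)$. The linear terms contribute
\[
\frac12\Big(\sum_l\frac{(n_l^++2a)^2}{w_l^+N^+}\Big)^{1/2}\diag(\cos\mu_c)\,\Sigma^{1/2}z^+ ,
\]
where $z^+\sim\N_d(0,I)$ is independent of $(\mu,\Sigma)$ and of the data. The sum in brackets tends to $1$, and the posterior concentrates at $(\mu_0,\Sigma_0)$.

The argument for \eqref{eq:lin} applies to $\theta^+$ on the scale $\sqrt M$. The only change is that $\Lambda^+$ has Lipschitz constant $O(K^+/N^+)$. The corresponding error is negligible, because $M\leqslant N^+$ gives
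\[
\sqrt M\,\frac{K^+}{N^+\sqrt K}\leqslant\Big(\frac{K^+}K\cdot\frac{K^+}{N^+}\Big)^{1/2}\to0 .
\]
Consequently $\bar P=\theta^+(\bar L,T)+o_P(M^{-1/2})$. Up to a term tending to zero in probability,
\[
\sqrt M(P^*-\bar P)=D^{-1}\Sigma_0^{1/2}\big(\sqrt{M/N}\,z+\sqrt{M/N^+}\,z^+\big).
\]
Since $M/N+M/N^+=1$, the predictive limit is $\N_d(0,\Xi)$. The coupling used for $\zeta_K$, applied independently to the counted and the uncounted batches, also gives $\sqrt M(P^+-Y_K/N)\law\N_d(0,\Xi)$.

Weak convergence to a continuous distribution function is uniform. So the predictive distribution function of $u^TP^*$ at $u^TP^+$ equals
\begin{equation}\label{eq:pit}
\Phi\bigg(\frac{\sqrt M\,u^T(P^+-Y_K/N)}{\sqrt{u^T\Xi u}}-\frac{\sqrt M\,u^T(\bar P-Y_K/N)}{\sqrt{u^T\Xi u}}\bigg)+o_P(1).
\end{equation}
This is asymptotically uniform exactly when the argument of $\Phi$ is asymptotically standard normal. The first fraction has this limit, and for the shifted forecast the second fraction is absent.

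(b) With equal sizes, $\theta^+=\theta$, $G=0$ and $H/N=n^{-2}$. By \eqref{eq:key},
\begin{equation}\label{eq:equal}
D(\bar P-Y_K/N)=\{\beta+o_P(1)\}n^{-2}+o_P(M^{-1/2}).
\end{equation}
If $\sqrt M/n^2\to0$, the second fraction in \eqref{eq:pit} vanishes in the limit. Otherwise, take $u$ with $u^TD^{-1}\beta\ne0$. Along a subsequence, that fraction tends in probability to a nonzero constant or to $\pm\infty$, and calibration fails. Finally, $K^+=O(K)$ gives $M\asymp nK^+$, so the condition is $K^+=o(n^3)$.

(c) Apply \eqref{eq:Lambda} to both $\Lambda$ and $\Lambda^+$. This gives
\[
D\{\theta^+(\bar L,T)-\theta(\bar L,T)\}=\{b+o_P(1)\}\Big(\frac KN-\frac{K^+}{N^+}\Big)+O_P\Big(\frac HN+\frac{H^+}{N^+}\Big).
\]
In the present design the last term is $O_P(n^{-2})$. Combining this with \eqref{eq:key},
\[
D(\bar P-Y_K/N)=\{(1-1/\ell)\,b+o_P(1)\}n^{-1}+o_P(M^{-1/2}).
\]
As in (b), calibration is equivalent to $\sqrt M/n\to0$, that is, to $K^+=o(n)$.
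\end{proof}

\end{document}
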